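# Deterministic One-Turn Pushdown Automata Are Not Polynomially Learnable from Queries with Context-Free Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina asked whether deterministic one-turn pushdown automata can be learned. They also asked whether identification from polynomial time and data implies learnability from queries. We prove that a learner which uses membership and equivalence queries, with arbitrary context-free grammars as hypotheses, needs more than $2^{n^{1/29}}$ queries or a hypothesis larger than $2^{n^{1/29}}$ on some deterministic one-turn automaton of size at most $n$, for every large $n$. The bound uses no complexity assumption and holds for randomized learners with unlimited computing power. The hard automata belong to a subclass that is identifiable in the limit from polynomial time and data. For context-free hypotheses, the two learning models are therefore separated.

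## 1 Introduction

De la Higuera and Oncina [1] proposed linearity and determinism as the two properties behind polynomial grammar learning. They proved that their deterministic linear grammars are identifiable in the limit from polynomial time and data [2]. The machine that combines the two properties in full is the deterministic one-turn pushdown automaton (*pda*), and they left its learnability open. They also left open whether a class that is identifiable in their model must be learnable from a minimally adequate teacher (*MAT*), who answers membership and equivalence queries [3].

Earlier work on learning from a *MAT* includes the following:

- There are polynomial learners for deterministic finite automata (*dfa*) [3] and, by reduction to these, for even linear languages [4]. Deterministic one-counter automata are learnable when the counterexamples are minimal [5].
- Simple deterministic languages [6], deterministic two-tape automata [7] and congruential languages [8] have been learned with hypotheses that may be nondeterministic grammars or automata outside the target class.
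- Context-free grammars are not polynomially learnable from equivalence queries alone [9]. Under cryptographic assumptions, membership queries do not make nondeterministic automata or context-free grammars learnable [10]. The size of the target is there that of a nondeterministic device, which can be exponentially smaller than any equivalent deterministic *pda* [11].
- Visibly pushdown languages are learnable in time polynomial in a canonical automaton [12], which may be exponentially larger than the target [13]. Michaliszyn and Otop [14] give a negative result for learning deterministic visibly pushdown automata by automata of the same kind, and a positive result when the learner has access to the stack.

We show that linearity and determinism together do not suffice for any learner whose hypotheses are context-free grammars. The size of the target is measured as a deterministic machine, and the lower bound is exponential in a root of that size. Each hard target is just the set of marked palindromes accepted by a *dfa*.

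As in the theory of certificates [15, 16], the teacher answers according to a language that has no small hypothesis but is hard to tell apart from the targets. Two things are needed:

- *The language must have no small grammar.* Ours says that none of many tokens survives a sequence of moves. It is the complement of the language of a small unambiguous automaton. The lower bounds for such complements in [17–20] are quasi-polynomial, and an argument that cuts the input at one point cannot do better [21]. We cut it at many points and at two scales.
- *A small deterministic machine must almost recognize it.* Our machine makes secret attempts to catch a surviving token, and checks its catch on the second half of the palindrome. The secret affects its answer only when every attempt misses, so the learner cannot observe it.

Section 2 gives the definitions. Section 3 constructs the language and proves that it has no small grammar. Section 4 proves the lower bound for learning and compares it with identification from data. Section 5 concludes.

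## 2 Definitions

### 2.1 Languages and Grammars

We write $\lambda$ for the empty string and $s^R$ for the reversal of $s$. The *density* of a subset of $\{0,1\}^j$ is its cardinality divided by $2^j$. For $K\subseteq\{0,1\}^*$ we put

$$\mathrm{Pal}(K)=\{s\#s^R : s\in K\}.$$

The size $\|G\|$ of a context-free grammar is the sum of $|u|+1$ over its rules $A\to u$. An *nfa* is a nondeterministic finite automaton. It is *unambiguous* if no string has two accepting paths.

### 2.2 Even One-Turn Automata

A *pda* is *one-turn* if its stack never grows after it has begun to shrink. A very restricted form will be enough.

**Definition 1 (Even one-turn automata).** An *even one-turn automaton* over $\Sigma$, where $\#\notin\Sigma$, has a set $Q$ of states, an initial state $p_0$, a set $F$ of final states, a stack alphabet $\Gamma$, and three functions

$$\delta_\uparrow:Q\times\Sigma\to Q\times\Gamma,\qquad \delta_\#:Q\to Q,\qquad \delta_\downarrow:Q\times\Sigma\times\Gamma\to Q.$$

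A string is *even* if it has the form $u\#v$ with $u,v\in\Sigma^*$ and $|u|=|v|$. On such a string the automaton pushes one symbol for each letter of $u$ using $\delta_\uparrow$, applies $\delta_\#$, and pops one symbol for each letter of $v$ using $\delta_\downarrow$. It accepts if it ends in $F$. All other strings are rejected. Its *size* is $|Q||\Sigma||\Gamma|$.

Such an automaton can be written as a deterministic one-turn *pda* of proportional size, with no $\lambda$-moves.

**Proposition 1.** *If a dfa $D$ over $\{0,1,\#\}$ has $r$ states, then $L(D)\cap\mathrm{Pal}(\{0,1\}^*)$ is accepted by an even one-turn automaton of size $4(r+1)$.*

*Proof.* Run $D$ in the finite control and push the letters before $\#$. Afterwards, move to a rejecting sink whenever the input letter differs from the popped one. ∎

### 2.3 Learning and Identifying

**Definition 2 (Learning from a *MAT* with context-free hypotheses).** A *membership query* asks whether a string belongs to the target language. An *equivalence query* submits any context-free grammar. The teacher answers *yes* if the grammar generates the target language, and otherwise returns a string on which the two differ. The learner succeeds when it receives *yes*.

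The learner is *polynomial* if at every moment the number of its queries and the sizes of its hypotheses are bounded by a fixed polynomial in the size of the target and the length of the longest counterexample received so far.

The computation between queries is not restricted.

**Definition 3 (Identification in the limit from polynomial time and data [2]).** A class of automata is identifiable in this sense if some polynomial-time algorithm has the following properties:

1. Given a finite sample of strings labelled according to a member of the class, it returns a member of the class consistent with the sample.
2. Every member $M$ has a *characteristic sample*, of total length polynomial in the size of $M$. On every correctly labelled sample that contains it, the algorithm returns an automaton equivalent to $M$.

## 3 The Token Language Has No Small Grammar

### 3.1 The Language

Let $t$ be a power of two, and put

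$$q=2^k=2^{18}t^3,\qquad V=\mathbb F_q^3,\qquad N=|V|=q^3,\qquad c=tN.$$

The elements of $V$ are called *places*. Let $\Phi$ be the set of the $3q$ linear forms

$$v\mapsto av_1+v_2,\qquad v\mapsto av_2+v_3,\qquad v\mapsto av_3+v_1\qquad(a\in\mathbb F_q).$$

**Lemma 1.**

1. *If $\varphi\ne\psi$ belong to $\Phi$ and $v$ is uniform in $V$, then $(\varphi(v),\psi(v))$ is uniform in $\mathbb F_q^2$.*
2. *If $v\neq v'$, then $\varphi(v')=\varphi(v)+1$ for some $\varphi\in\Phi$.*

*Proof.* The coefficient vectors are $(a,1,0)$, $(0,a,1)$ and $(1,0,a)$. No two of them are proportional, which gives the first claim.

For the second, put $d=v'-v$. If $d_1\neq0$, solve $ad_1+d_2=1$ for $a$. The cases $d_2\neq0$ and $d_3\neq0$ use the other two families. ∎

Initially there is one token on each place. A binary string is read as a list of instructions, grouped into blocks of two kinds.

- Fix a basis $e_1,\dots,e_{3k}$ of $V$ over $\mathbb F_2$. The *switch block* of $e_i$ has one bit for each of the $N/2$ pairs $\{v,v+e_i\}$. The value 1 exchanges the contents of the two places, and 0 does nothing.
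- The *test block* of $\varphi\in\Phi$ has one bit for each of the $q/2$ pairs $\{z,z+1\}\subseteq\mathbb F_q$. The two values of the bit correspond to the two elements of the pair, and the element chosen is *forbidden*. The bit removes the token from every place $v$ such that $\varphi(v)$ is this element.

A sequence of test blocks *spares* a place if it would not remove a token from that place.

A *round* consists of the $3k$ switch blocks in order, followed by the $3q$ test blocks in a fixed order. We consider strings of $c$ rounds. Their length is

$$\ell=c\,(3kN/2+3q^2/2)\le 3ktN^2.$$

Each bit, given its position and its value, acts on $V$ as a partial injection.

**Definition 4 (Token language).** $K$ is the set of strings in $\{0,1\}^\ell$ after which no token remains.

**Lemma 2.** *The test blocks of a round spare at most one place. The density of $K$ is at least $1/2$.*

*Proof.* For $v\ne v'$, Lemma 1(2) gives a block in which $\varphi(v)$ and $\varphi(v')$ are the two elements of a pair. One of them is forbidden.

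For a random string, the tests of the first round spare a given place with probability $2^{-3q}$. So some token remains with probability at most $q^32^{-3q}\le1/2$. ∎

### 3.2 Finite Automata for the Token Language

In this subsection $\mathcal A$ is an *nfa* that accepts only strings of length $\ell$, and each of its states lies on an accepting path. We assume that its number $T$ of states satisfies

$$T^2\le2^{t-2}.\tag{1}$$

All strings that reach a given state have the same length, so each state has a definite position in the input. Let $R(p,p')$ be the set of strings that lead from $p$ to $p'$. We read them as instructions for the positions between those of $p$ and $p'$.

A bit is *fixed* in a set of strings if it has the same value in all of them. A set of density at least $2^{-j}$ has at most $j$ fixed bits.

Call a path *$\theta$-thin* if it visits a state $r$ and later a state $r'$ such that $R(r,r')$ has density less than $\theta$.

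**Lemma 3.** *Between any two given positions, the strings that label a $\theta$-thin path have density at most $T^2\theta$.*

*Proof.* Fix $r$ and $r'$ such that $R(r,r')$ has density less than $\theta$. The factor of a random string between their positions belongs to $R(r,r')$ with probability less than $\theta$. There are at most $T^2$ such pairs. ∎

A *window* is a sequence of $m=512t$ consecutive test blocks in one round. A random string removes almost all tokens within a window. The next lemma shows that the automaton can be sure of removing only very few.

**Lemma 4.** *Let $p$ and $p'$ be states at the two ends of a window, and suppose that $R(p,p')$ has density at least $2^{-t}$. Let $Z$ be the set of places that no string of $R(p,p')$ spares. Then*

$$\frac{|Z|}{N}\le\frac{12t}{q}+\frac{16m^2t^2}{q^2}.$$

*Proof.* Let $R'$ be the set of strings that label a path from $p$ to $p'$ which is not $2^{-2t}$-thin. By Lemma 3 and (1), its density is at least $2^{-t}-2^{-t-2}\ge2^{-t-1}$.

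Let $\varphi_1,\dots,\varphi_m$ be the forms of the window. For each $x\in R'$ choose such a path, and let $p=r_0,r_1,\dots,r_m=p'$ be its states at the block boundaries. Let $E_i(x)\subseteq\mathbb F_q$ be the set of values forbidden by the bits that are fixed in $R(r_{i-1},r_i)$. Then $|E_i(x)|\le2t$, and $x$ itself forbids every element of $E_i(x)$ in block $i$.

We claim that

$$\text{for all } v\in Z \text{ and } x\in R' \text{ there is an } i \text{ with } \varphi_i(v)\in E_i(x).\tag{2}$$

Suppose that there is no such $i$. Then in each block the bit that concerns $\varphi_i(v)$ is either not fixed, or fixed to the value that spares $v$. So each $R(r_{i-1},r_i)$ contains a string that spares $v$. The concatenation of these strings lies in $R(p,p')$ and spares $v$, which contradicts $v\in Z$.

Now let $x$ be uniform in $R'$, and put $\pi_i(z)=\Pr[z\in E_i(x)]$. From the bound on $|E_i(x)|$ and from (2),

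$$\sum_{z}\pi_i(z)\le2t\quad\text{for every } i,\qquad\qquad\sum_{i}\pi_i(\varphi_i(v))\ge1\quad\text{for every } v\in Z.\tag{3}$$

Call a pair $(i,z)$ *heavy* if $\pi_i(z)>3/4$. We count two kinds of places.

*Places $v$ for which some $(i,\varphi_i(v))$ is heavy.* A heavy pair determines a bit of $x$ that takes one of its values with probability more than $3/4$. The entropy of this bit is less than $5/6$. Different heavy pairs determine different bits.

The entropy of $x$ is at least its length minus $t+1$, and at most the sum of the entropies of its bits. Hence there are at most $6(t+1)\le12t$ heavy pairs. Each concerns $N/q$ places, so the places of this kind form a fraction at most $12t/q$ of $V$.

*The other places of $Z$.* For any place $v$ put

$$a_i(v)=\pi_i(\varphi_i(v)),\qquad S(v)=\sum_i a_i(v),\qquad Y(v)=\sum_{i\ne j}a_i(v)a_j(v).$$

If $v\in Z$ and every $a_i(v)$ is at most $3/4$, then (3) gives

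$$Y(v)=\sum_i a_i(v)\bigl(S(v)-a_i(v)\bigr)\ge S(v)\bigl(S(v)-3/4\bigr)\ge1/4.$$

For uniform $v\in V$ and $i\neq j$, Lemma 1(1) shows that $a_i(v)$ and $a_j(v)$ are independent. By (3) each has mean at most $2t/q$. So $Y$ has mean at most $4m^2t^2/q^2$. By Markov's inequality, the places of this kind form a fraction at most $16m^2t^2/q^2$ of $V$. ∎

The switch blocks then make the automaton lose almost all of this knowledge.

**Lemma 5.** *Let $r_0,\dots,r_{3k}$ be states at the boundaries of the switch blocks of a round, and suppose that each $R(r_{i-1},r_i)$ has density at least $2^{-t}$. Let $U\subseteq V$ with $|U|\ge N/2$. Then for at least $3N/4$ places $v$, some string of $R(r_0,r_{3k})$ moves a token from a place of $U$ to $v$.*

*Proof.* Use coordinates in the basis $e_1,\dots,e_{3k}$. The *route* from $u$ to $v$ replaces the $i$th coordinate of $u$ by that of $v$ in block $i$. It uses exactly one bit of each block, and prescribes the value of that bit.

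A route uses a given bit of block $i$ exactly when the first $i-1$ coordinates of $v$ and the last $3k-i$ coordinates of $u$ have given values. So each bit is used by $2^{3k+1}=2N$ routes.

Call a route *blocked* if for some $i$ it uses a bit that is fixed in $R(r_{i-1},r_i)$. At most $3k\cdot t\cdot2N$ routes are blocked. For any other route, each $R(r_{i-1},r_i)$ contains a string with the prescribed bit. The concatenation of these strings moves a token along the route.

If all routes from $U$ to $v$ are blocked, then $v$ accounts for at least $N/2$ blocked routes. There are therefore at most $12kt\le N/4$ such places $v$. ∎

**Proposition 2.** *Every nfa that accepts $K$ has more than $2^{t/2-1}$ states.*

*Proof.* Otherwise, after deleting useless states, we have an automaton $\mathcal A$ for $K$ that satisfies (1). By Lemma 3, the strings with a $2^{-t}$-thin accepting path have density at most $1/4$. By Lemma 2, some accepting path is therefore not $2^{-t}$-thin. Fix such a path, and let $p_j$ be its state after $j$ rounds.

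Let $U_j$ be the set of places on which some string of $R(p_0,p_j)$ leaves a token. We prove by induction that $|U_j|\ge N/2$. For the base case, $U_0=V$.

Suppose that $|U_{j-1}|\ge N/2$. Apply Lemma 5 to the states of the fixed path in round $j$. It gives at least $3N/4$ places to which a token can be brought by a string that ends in the state of the path after the switch blocks.

Divide the test blocks of round $j$ into $3q/m$ windows, and apply Lemma 4 to the states of the path at their ends. The union of the resulting sets $Z$ is a fraction of $V$ that is at most

$$\frac{3q}{m}\left(\frac{12t}{q}+\frac{16m^2t^2}{q^2}\right)=\frac{36t}{m}+\frac{48mt^2}{q}=\frac{9}{128}+\frac{3}{32}<\frac14.$$

For a place outside this union, each window has a string that spares it and joins the two states of the path. Concatenating these strings gives $|U_j|\ge3N/4-N/4=N/2$.

Thus $U_c$ is not empty. Since $p_c$ is final, $\mathcal A$ accepts a string after which a token remains, a contradiction. ∎

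### 3.3 From Automata to Grammars

Context-free languages of palindromes are known to be linear [22]. We need a quantitative version of this observation.

**Lemma 6.** *Suppose that the strings of length $2\ell+1$ generated by a context-free grammar $G$ are exactly those of $\mathrm{Pal}(K)$. Then $K$ is accepted by an nfa with $O(\|G\|^2\ell^4)$ states.*

*Proof.* Put $G$ in Chomsky normal form, with $O(\|G\|^2)$ rules. An *item* is a triple $(A,i,j)$ such that $A$ spans positions $i$ to $j$ in a parse tree of some string of length $2\ell+1$. It is *central* if $i\le\ell+1\le j$.

If $(A,i,j)$ is an item that is not central, then $A$ derives only one string of length $j-i+1$. Indeed, a second one could be substituted in the parse tree. This would change one half of a palindrome and leave the other half unchanged.

Build a graph whose vertices are the central items. Consider a central item $(A,i,j)$, a rule $A\to BC$, and items $(B,i,h)$ and $(C,h+1,j)$. Exactly one of the last two is central, and we draw an edge to it from $(A,i,j)$. If it is $(C,h+1,j)$, label the edge with the unique string of $(B,i,h)$. Otherwise label it with $\lambda$.

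The initial vertex is $(S,1,2\ell+1)$, where $S$ is the axiom. The final vertices are the items $(A,\ell+1,\ell+1)$.

In a parse tree of $s\#s^R$, the branch leading to $\#$ gives an accepting path with label $s$. Conversely, an accepting path can be completed to a parse tree by attaching trees for the items that are not central. The yield has length $2\ell+1$, and its first $\ell$ letters are the label of the path. So the labels of the accepting paths form exactly $K$.

There are $O(\|G\|^2\ell^3)$ edges, and each label has length at most $\ell$. Subdividing the edges and eliminating $\lambda$-moves gives the *nfa*. ∎

**Theorem 1.** *For all sufficiently large $t$, every context-free grammar of size at most $2^{t/5}$ disagrees with $\mathrm{Pal}(K)$ on some string of length $2\ell+1$.*

*Proof.* Suppose that $G$ agrees with $\mathrm{Pal}(K)$ on all strings of that length. Proposition 2 and Lemma 6 give $\|G\|=\Omega(2^{t/4}/\ell^2)$. Since $\ell$ is polynomial in $t$, this exceeds $2^{t/5}$ for large $t$. ∎

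## 4 Learning Even One-Turn Automata

### 4.1 Small Deterministic Automata Close to the Token Language

Let $s\in\{0,1\}^\ell\setminus K$. Two tokens never share a place, so by Lemma 2 exactly one token survives $s$. Let $y_j(s)$ be its place during the tests of round $j$.

**Definition 5 (Targets).** For a *secret* $\sigma=(\sigma_1,\dots,\sigma_c)\in V^c$, put

$$K_\sigma=K\cup\{s\in\{0,1\}^\ell\setminus K:\ y_j(s)\ne\sigma_j\text{ for all }j\}.$$

**Lemma 7.** *Fix a string $w$ and let $\sigma$ be uniform in $V^c$. The probability that $\mathrm{Pal}(K_\sigma)$ and $\mathrm{Pal}(K)$ disagree on $w$ is at most $e^{-t}$.*

*Proof.* They can disagree only if $w=s\#s^R$ with $s\in\{0,1\}^\ell\setminus K$. The probability is then $(1-1/N)^{tN}\le e^{-t}$. ∎

**Proposition 3.** *For every $\sigma$, the language $\mathrm{Pal}(K_\sigma)$ is accepted by an even one-turn automaton $M_\sigma$ of size $O(N\ell)=O(t^{28}\log t)$.*

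*Proof.* We construct a *dfa* and apply Proposition 1. The *dfa* counts the symbols it has read, and rejects every string outside $\{0,1\}^\ell\#\{0,1\}^\ell$. It also holds a *marker* in $V\cup\{\bot\}$, initially $\bot$. It thus has $O(N\ell)$ states.

When a partial map is applied to the marker, the result is $\bot$ if the marker was $\bot$ or lay outside the domain of the map. The *dfa* works as follows.

- Before $\#$, it applies to the marker the partial injection of each bit. Just before the test blocks of round $j$, if the marker is $\bot$, it sets the marker to $\sigma_j$.
- On the $i$th bit after $\#$, it applies the inverse of the partial injection that this bit would define at position $\ell+1-i$.
- It accepts if the final marker is $\bot$.

On $s\#s^R$, the second half undoes the instructions of $s$ in reverse order. So the *dfa* rejects exactly when its marker at $\#$ is the final place of a token that survives all of $s$. In particular, it accepts if $s\in K$.

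Let $s\notin K$. We claim that the marker after round $j$ is $y_j(s)$ if $\sigma_i=y_i(s)$ for some $i\le j$, and is $\bot$ otherwise. This follows by induction on $j$. A marker that is on the surviving token follows it. A marker equal to $\bot$ is set to $\sigma_j$. By Lemma 2, it then passes the tests of round $j$ exactly when $\sigma_j=y_j(s)$.

Hence the *dfa* accepts $s\#s^R$ exactly when $s\in K_\sigma$. Finally, $N\ell\le3ktN^3$ and $N=O(t^9)$. ∎

### 4.2 Learning from Queries

**Theorem 2.** *Let $n$ be sufficiently large and let $B=2^{n^{1/29}}$. For every deterministic or randomized learner with context-free hypotheses, there are an even one-turn automaton over $\{0,1\}$ of size at most $n$ and a teacher for it such that the following holds with probability at least $1-1/B$.*

*As long as the learner has asked at most $B$ queries and has submitted only grammars of size at most $B$, it does not succeed, and every counterexample it receives has length at most $n$.*

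*Proof.* Let $t$ be the power of two with $5n^{1/29}\le t<10n^{1/29}$. Then $B\le2^{t/5}$. For large $n$, every $M_\sigma$ has size at most $n$, and $2\ell+1\le n$.

For each grammar $G$ of size at most $B$, use Theorem 1 to fix a string $w(G)$ of length $2\ell+1$ on which $G$ and $\mathrm{Pal}(K)$ disagree. The teacher for $M_\sigma$ answers every query truthfully. It returns $w(G)$ whenever this string is defined and is a counterexample. In the other cases it returns a shortest counterexample, if there is one.

Fix the random choices of the learner. In the *reference run*, membership queries are answered according to $\mathrm{Pal}(K)$, and each hypothesis $G$ receives the counterexample $w(G)$. The run is stopped before the number of queries would exceed $B$, or when a grammar of size more than $B$ is submitted. This run does not depend on $\sigma$. Let $W$ be the set of its membership queries and counterexamples, so that $|W|\le B$.

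Suppose that $\mathrm{Pal}(K_\sigma)$ and $\mathrm{Pal}(K)$ agree on $W$. By induction on the queries, the teacher for $M_\sigma$ then gives exactly the answers of the reference run. The conclusion of the theorem holds in this case.

By Lemma 7, this agreement fails for a uniform $\sigma$ with probability at most $Be^{-t}\le1/B$. The bound holds for every fixing of the learner's random choices. By averaging, there is a $\sigma$ for which it holds over those choices. ∎

**Corollary 1.** *None of the following classes has a polynomial MAT learner with context-free hypotheses:*

1. *even one-turn automata;*
2. *deterministic pda with at most $j$ turns, for any $j\ge1$;*
3. *all deterministic pda;*
4. *deterministic visibly pushdown automata.*

*The same holds if the hypotheses are pda, deterministic or not.*

*Proof.* The first three classes contain the automata $M_\sigma$, up to a constant factor in size.

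For the fourth, write the letters after $\#$ in a separate copy of $\{0,1\}$. The input letter then determines whether $M_\sigma$ pushes or pops, and the proofs of Lemma 6 and Theorem 2 are unchanged.

Finally, every *pda* has an equivalent context-free grammar of polynomial size. ∎

### 4.3 Identifying from Data

The same class behaves differently in the model of Definition 3. We combine the folding used for even linear languages [4] with the simulation of a query learner due to Goldman and Mathias [23].

A *multiplicity automaton* of dimension $r$ over $\mathbb F_2$ computes a function $a_1\cdots a_j\mapsto\alpha\,\mu(a_1)\cdots\mu(a_j)\,\beta$. Here $\alpha$ is a row vector, $\beta$ is a column vector, and each $\mu(a)$ is an $r\times r$ matrix. We use two known facts.

- **(A)** A deterministic algorithm learns any such function from membership and equivalence queries. Its hypotheses are multiplicity automata of dimension at most $r$. Its time is polynomial in $r$, the size of the alphabet and the length of the longest counterexample [24].
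- **(B)** Equivalence of multiplicity automata is decidable in polynomial time. Two inequivalent automata of dimension at most $r$ differ on a string of length less than $2r$ [25].

The *fold* of the even string $a_1\cdots a_j\#b_j\cdots b_1$ is the string $(a_1,b_1)\cdots(a_j,b_j)$ over $\Sigma\times\Sigma$.

**Lemma 8.** *Given an even one-turn automaton $M$, one can construct in polynomial time a multiplicity automaton of dimension $|Q|^2$ for the characteristic function of the set of folds of $L(M)$.*

*Proof.* Take an *nfa* with states $Q\times Q$. On the letter $(a,b)$ it goes from $(p,r)$ to $(p',r')$ if $\delta_\uparrow(p,a)=(p',\gamma)$ and $\delta_\downarrow(r',b,\gamma)=r$ for some $\gamma$. The initial states are the pairs $(p_0,r)$ with $r\in F$. The final states are the pairs $(p,\delta_\#(p))$.

On an accepting path, the first components are the states of $M$ before $\#$. The second components are its states after $\#$, in reverse order. So the *nfa* accepts exactly the folds of $L(M)$ and is unambiguous. Counting its accepting paths modulo 2 gives the required function. ∎

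**Theorem 3.** *Over any fixed alphabet, even one-turn automata are identifiable in the limit from polynomial time and data.*

*Proof.* Identify even strings with their folds, and fix a standard coding of automata by strings over $\Sigma\cup\{\#\}$. On a sample $S$ the algorithm has three steps.

1. Simulate algorithm (A). Answer a membership query from $S$, and go to step 3 if the string is absent. Answer an equivalence query with the first even string of $S$ that the hypothesis misclassifies, in the length-lexicographic order of folds. If there is none, keep this hypothesis $H$.
2. If some string of $S$ is the code of an even one-turn automaton equivalent to $H$, return the first such automaton.
3. Otherwise return the prefix-tree automaton of the positive strings, with one stack symbol.

The answers in step 1 are correct for the finite language of positive strings of $S$. That language has a multiplicity automaton of dimension polynomial in the length of $S$, so step 1 takes polynomial time by (A). Step 2 takes polynomial time by Lemma 8 and (B). In both cases the output is consistent with $S$.

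Given a target $M$, run algorithm (A) with a teacher who always returns the first counterexample in the same order. By Lemma 8 and (B), the folds of these counterexamples have length less than $2|Q|^2$. Let the characteristic sample consist of the membership queries and counterexamples of this run, together with the code of $M$, all labelled according to $L(M)$. Its total length is polynomial.

On any correctly labelled sample that contains it, step 1 repeats this run and obtains an $H$ equivalent to $M$. Step 2 then finds at least one automaton, and the one it returns is equivalent to $M$. ∎

The sample contains a code of the target, as Definition 3 allows. The code only supplies a representation: the language has already been determined in step 1.

**Corollary 2.** *Even one-turn automata over $\{0,1\}$ are identifiable in the limit from polynomial time and data. They have no polynomial MAT learner whose hypotheses are automata of the same class or arbitrary context-free grammars.*

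## 5 Summary and Open Questions

We have proved an unconditional lower bound of $2^{n^{1/29}}$ for learning deterministic one-turn *pda* of size $n$ from membership and equivalence queries with context-free hypotheses. This answers the question of [1] on these automata negatively for the query model with such hypotheses. The hard automata lie in a subclass that is identifiable from polynomial time and data, which separates the two models in the direction left open in [1].

The restriction on hypotheses cannot be removed for our targets. By Lemma 8 and (A), they are learnable in polynomial time when the hypotheses are multiplicity automata on folds. A learner that counts derivations modulo 2 can thus succeed where every learner with ordinary grammars fails.

The following questions are not settled here:

- A general deterministic one-turn *pda* decides from the input where to turn and how fast to pop, so folding does not apply. Is this class learnable in polynomial time from a *MAT* with some richer kind of hypothesis?
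- Does the lower bound hold for multiple context-free hypotheses? Lemma 6 is the step that uses context-freeness.
- We have not optimized the exponent $1/29$. Can it be brought close to 1?
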